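\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\reals}{\mathbb R}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\E}{\mathbb E}

\title{A short proof of the lower bound for learning halfspaces with kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel SVM and its relatives learn by minimizing a convex loss over a ball in a Hilbert space. Daniely, Linial and Shalev-Shwartz showed that when such an algorithm agnostically learns halfspaces with margin $\gamma$ from $m$ examples, its approximation ratio is $\Omega\big(\frac{1}{\gamma\poly(\log m)}\big)$. Their proof uses John's lemma, representations of the orthogonal group, symmetrization of kernels and estimates on Legendre polynomials.

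We prove the theorem without these tools, by four short lemmas about the discrete cube and polynomials in one variable. The argument gives the sharper bound $\Omega\big(\frac{1}{\gamma\log m}\big)$, which is tight for the hinge loss.
\end{abstract}

\section{Introduction}

Given examples drawn from an unknown distribution, a learner looks for a classifier that competes with the best halfspace. Minimizing the number of mistakes is computationally hard. The usual remedy is to map the examples into a Hilbert space and to minimize a convex loss over the affine functionals of bounded norm. One might hope that a clever choice of the map makes up for the change of loss.

\citet{DLS} showed that it helps very little. With polynomially many examples, no map improves on the approximation ratio $O(1/\gamma)$ of plain SVM by more than a polylogarithmic factor. The difficulty is that the map is almost arbitrary. The norm bound is arbitrary too, since only the number of examples is restricted.

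We give a short proof of their theorem, under the same hypotheses. Two observations account for most of the saving. First, random points of a high dimensional cube have nearly orthogonal centered images under every bounded, uniformly continuous map. This turns a bound on the number of examples into a bound on the norm. Second, on the cube Parseval's identity finds a hard direction for any kernel, so nothing has to be symmetrized.

\subsection{Halfspaces with a margin}

Let $B$ be the unit ball of $\ell^2$. Throughout, $\D$ is a distribution on $B\times\{\pm1\}$ that involves only finitely many coordinates. For $g:B\to\reals$ and $l:\reals\to[0,\infty)$, write
\[
\Err_{\D,l}(g)=\E_{(x,y)\sim\D}\,l(yg(x)),\qquad
\Err_{\D,0-1}(g)=\Pr_{(x,y)\sim\D}\big(yg(x)\le0\big).
\]
The benchmark is the least $\gamma$-margin error of a halfspace,
\[
\Err_\gamma(\D)=\inf_{w\in B,\ b\in\reals}\ \Pr_{(x,y)\sim\D}\big(y(\inner{w,x}+b)\le\gamma\big).
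\]
A learner has approximation ratio $\alpha$ if, on every $\D$, its $0-1$ error is with high probability at most $\alpha\Err_\gamma(\D)$ plus a prescribed small additive term.

\subsection{Previous Results and Related Work}

\citet{SSS} attain ratio $1$ with a kernel method that runs in time $\exp(\tilde O(1/\gamma))$. In polynomial time, \citet{LS} and \citet{BS} attain ratio $O\big(1/(\gamma\sqrt{\log(1/\gamma)})\big)$, the latter with a kernel method. Without a kernel, convex losses cannot beat $\Omega(1/\gamma)$ \citep{BLSS,LS}.

The only proof we know of the lower bound for general kernels is that of \citet{DLS}, and we keep its plan. In particular, the following ideas are theirs: to put unbalanced labels on two nearby parallel levels, to control the output by a little random label noise, to bound the norm by a shattering argument, to approximate the level averages by a polynomial of logarithmic degree, and to finish by concentration of measure.

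Our way of carrying out the plan also has precedents. \citet{DF} use translated mixtures of biased product measures on the cube, built from a one dimensional moment problem, to show that margin halfspaces are hard for non-adaptive statistical queries. Our distribution is of the same kind. The passage from a bounded Hilbert space representation to a low degree polynomial is familiar in communication complexity \citep{Razborov,Sherstov}; see \citet{BJ} for a recent argument in this spirit. Averaging over targets by orthogonality is a standard source of lower bounds for linear methods \citep{KMS,Hsu}. We use no theorem from these works. The step for which we know no precedent is the use of concentration in Lemma~\ref{lem:radius}.

\section{Results}

The model is that of \citet{DLS}.

\begin{definition}[Surrogate loss]
A \emph{surrogate loss} is a convex $l:\reals\to[0,\infty)$ with $l(u)\ge1$ for all $u\le0$. Its right derivative is denoted $\partial_+l$.
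\end{definition}

\begin{definition}[Kernel based learner]\label{def:learner}
On input $\gamma\in(0,1)$, a \emph{kernel based learner} $A$ for $l$ fixes a number $C>0$ and a uniformly continuous\footnote{\citet{DLS} call $\psi$ absolutely continuous. What they use is that its modulus of continuity tends to $0$, and we assume only this.} map $\psi$ from $B$ to the unit ball of a Hilbert space $H_1$. Both depend only on $\gamma$. It reads at most $m=m_A(\gamma)$ independent examples from $\D$ and returns a member $A(\gamma)$ of
\[
\F=\{x\mapsto\inner{w,\psi(x)}+b\;:\;\|w\|\le C,\ b\in\reals\}.
\]
For every $\D$, with probability at least $1-e^{-1/\gamma}$, the output must satisfy
\begin{equation}\label{eq:guarantee}
\Err_{\D,l}(A(\gamma))\le\inf_{g\in\F}\Err_{\D,l}(g)+\sqrt\gamma .
\end{equation}
The learner is \emph{efficient} if $m_A(\gamma)\le\poly(1/\gamma)$.
\end{definition}

As a learner may ignore examples, we assume that it receives exactly $m\ge2$ of them. A ratio with a positive numerator and a zero denominator is $\infty$.

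\subsection{Main Results}

We prove that an efficient kernel based learner has approximation ratio $\Omega\big(\frac1{\gamma\log(1/\gamma)}\big)$, and that ratio $(1/\gamma)^{1-\epsilon}$ requires $\exp(\Omega(\gamma^{-\epsilon}))$ examples. Both statements are special cases of one theorem.

\begin{theorem}\label{thm:main}
Let $l$ be any surrogate loss, let $A$ be a kernel based learner for $l$, and let $\gamma\in(0,1)$. There is a distribution $\D$ for which, with probability at least $1-10e^{-1/\gamma}$,
\begin{equation}\label{eq:ratio}
\frac{\Err_{\D,0-1}(A(\gamma))}{\Err_\gamma(\D)}\ge\Omega\left(\frac1{\gamma\log m_A(\gamma)}\right).
\end{equation}
If $\partial_+l(0)<0$, then $\D$ can be chosen so that, with probability at least $1-e^{-1/\gamma}$,
\begin{equation}\label{eq:gap}
\Err_{\D,0-1}(A(\gamma))=\Omega(1)\qquad\text{while}\qquad\Err_\gamma(\D)=O(\gamma\log m_A(\gamma)).
\end{equation}
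The implied constants depend only on $l$.
\end{theorem}

The main theorem of \citet[Theorem 2.6 in the arXiv version]{DLS} is \eqref{eq:ratio} with $\poly(\log m)$ in place of $\log m$, under the assumption $m=\exp(o(\gamma^{-2/7}))$. Their proof gives the power $\log^{3.5}m$.

The substance of the theorem is \eqref{eq:gap}, which implies \eqref{eq:ratio} and is unaffected by a small additive error. The hinge, logistic, squared and absolute losses all have $\partial_+l(0)<0$. Losses without this property are degenerate, and are treated in Section~\ref{sec:degenerate}.

\subsection{The main ideas of the proof}

We work on the cube $Q_n=\{\pm1/\sqrt n\}^n\subset B$, with $n$ very large. For a direction $z\in Q_n$, let $\mu_{z,t}$ be the product measure on $Q_n$ with mean $tz$. It is concentrated near the level $\inner{z,x}=t$. For $g\in\F$ let $p(t)$ be the average of $g$ under $\mu_{z,t}$. There are four steps.

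\begin{enumerate}
\item Every $g\in\F$ is nearly constant under each product measure. This follows from the Efron--Stein inequality, which takes the place of L\'evy's lemma.
\item The variance of $C\psi$ on the cube is $O(m)$. Otherwise, by step 1, random points have long and nearly orthogonal centered images, and $\F$ fits every labeling of many more than $m$ points. This replaces the maximal volume argument, John's lemma and the construction of a new inner product.
\item For some $z$, the non-constant coefficients of the polynomial $p$ are $O(\sqrt m)$, for all $g\in\F$ at once. This is Parseval's identity. It replaces the classification of symmetric kernels, both symmetrizations and the estimates on Legendre polynomials.
\item On $[-\frac12,\frac12]$ such a polynomial is close to one of degree $O(\log m)$. Hence $p(0)\approx p(4\gamma)$, unless $|p|$ is large on average.
\end{enumerate}

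The hard distribution has most of its mass on positive examples at level $4\gamma$, a small constant mass on negative examples at level $0$, and mass $O(\gamma\log m)$ on randomly labeled examples. The positive examples force $p(4\gamma)$ to be positive and bounded away from $0$. The random labels keep $|p|$ from being large. So $p(0)$ is also bounded away from $0$, and by step 1 most negative examples are misclassified.

\section{Additional Results}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{Tightness.} The method of \citet{SSS} and \citet{BS}, with an integrated Fej\'er kernel as the approximating polynomial, matches our bound.

\begin{proposition}\label{prop:upper}
For every odd $K\le1/\gamma$ there is a kernel based learner for the hinge loss that uses $2^{O(K)}/\gamma^4$ examples and satisfies, on every $\D$ and with probability at least $1-e^{-1/\gamma}$,
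\[
\Err_{\D,0-1}(A(\gamma))\le\frac{19}{\gamma K}\Err_\gamma(\D)+\sqrt\gamma .
\]
\end{proposition}

Thus, for small $\gamma$ and $\gamma^{-5}\le m\le2^{1/\gamma}$, the best ratio for the hinge loss, with additive term $\sqrt\gamma$, is $\Theta\big(\frac1{\gamma\log m}\big)$.

\paragraph{Finite dimensional learners.} \citet{DLS} also consider learners that return an affine function of a continuous map $\psi:B\to\reals^m$. If the dimension of the data is unrestricted, these fail outright. By the Borsuk--Ulam theorem, some unit vector $x\in\reals^{m+1}$ has $\psi(x)=\psi(-x)$. The uniform distribution on $(x,1)$ and $(-x,-1)$ has margin error $0$, and every output has error at least $\frac12$ on it.

\section{Conclusion}

The lower bound for kernel based learners needs little more than concentration and orthogonality on the cube, and these give the correct power of the logarithm. As in the original proof, the dimension of the hard distribution depends on $C$ and on the modulus of continuity of $\psi$. \citet{DLS} have separate theorems for data of dimension $O(\log(m/\gamma))$, which we do not reprove. For general kernels and for finite dimensional learners those theorems give a ratio of about $1/\sqrt\gamma$. Our argument does not settle their conjecture that this can be raised to about $1/\gamma$.

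\section{Proofs}

\subsection{Background and Notation}

Let $I=[-\frac12,\frac12]$. We use three textbook facts.
\begin{itemize}
\item \emph{Efron--Stein} \citep[Corollary 3.2]{BLM}. If a function of $n$ independent variables changes by at most $\delta$ whenever one variable is changed, then its variance is at most $n\delta^2/4$.
\item \emph{Bernstein} \citep[Section 5.1]{BE}. A real polynomial $q$ of degree at most $K$ satisfies $|q'(t)|\le K\max_I|q|\big/\sqrt{1/4-t^2}$ for $|t|<\frac12$.
\item \emph{Hahn--Banach and Riesz.} A linear functional of norm $N$ on a subspace of $C(I)$ is given by integration against a signed measure on $I$ of total variation $N$.
\end{itemize}

Fix $A$ and $\gamma$, and put $\phi=C\psi$, so that $\F=\{\inner{w,\phi(\cdot)}+b:\|w\|\le1,\ b\in\reals\}$. On $Q_n$ define
\[
v(x)=\phi(x)-\E\phi,\qquad\sigma^2=\E\|v\|^2,
\]
where both expectations are uniform over $Q_n$. Then $\|v(x)\|\le2C$. Since $b$ is free, the restriction of $\F$ to $Q_n$ consists of the functions $\inner{w,v(\cdot)}+b$ with $\|w\|\le1$.

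Through Section~\ref{sec:mainproof} we assume that $a:=-\partial_+l(0)>0$. Since $l$ is convex and nonnegative, for all $u\in\reals$,
\begin{equation}\label{eq:loss}
l(u)\ge l(0)-au,\qquad l(u)+l(-u)\ge\max\{2l(0),\,a|u|\}.
\end{equation}
Fix $\beta>0$ with $l(\beta)<l(0)$, and then $\theta\in(0,\frac14)$ so small that
\begin{equation}\label{eq:theta}
l(\beta)+2\theta\,l(-\beta)+\theta<(1-2\theta)\big(l(0)-3a\theta\big).
\end{equation}
These constants depend only on $l$. Finally, let $M=\lceil m/\theta\rceil$ and $R=\sqrt{\beta^2M+1}$.

\subsection{Continuity implies concentration}

Call $f:Q_n\to\reals$ \emph{$\phi$-Lipschitz} if $|f(x)-f(x')|\le\|\phi(x)-\phi(x')\|$ for all $x,x'\in Q_n$. Every member of $\F$ is $\phi$-Lipschitz. Let $\eta_n$ be the supremum of $\Var_\mu(f)$ over all $\phi$-Lipschitz $f$ and all product probability measures $\mu$ on $Q_n$.

\begin{lemma}\label{lem:conc}
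$\eta_n\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$. As $\phi$ is bounded and uniformly continuous, there is $L$ such that $\|\phi(x)-\phi(x')\|\le\epsilon+L\|x-x'\|^2$ for all $x,x'\in B$. Given a $\phi$-Lipschitz $f$, form the usual infimal convolution
\[
\tilde f(x)=\min_{x'\in Q_n}\big(f(x')+L\|x-x'\|^2\big).
\]
Then $f-\epsilon\le\tilde f\le f$. Flipping a coordinate of $x$ changes each $\|x-x'\|^2$ by $4/n$, so it changes $\tilde f$ by at most $4L/n$. By Efron--Stein, $\Var_\mu(\tilde f)\le4L^2/n$. Hence $\sqrt{\eta_n}\le\epsilon+2L/\sqrt n$.
\end{proof}

\subsection{Learnability implies small variance}

\begin{lemma}\label{lem:radius}
If $\sqrt\gamma\le\theta$, then $\sigma\le R$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_M$ uniformly and independently from $Q_n$, and let $G_{ij}=\inner{v(x_i),v(x_j)}$. The function $\|v(\cdot)\|^2$ has mean $\sigma^2$, and for fixed $x'$ the function $\inner{v(\cdot),v(x')}$ has mean $0$. Both become $\phi$-Lipschitz when divided by $4C$. Therefore the expected squared Frobenius norm of $G-\sigma^2\mathrm{Id}$ is at most $16C^2M^2\eta_n$. For large $n$ this is at most $1$, by Lemma~\ref{lem:conc}. So we can fix points $x_1,\dots,x_M$ for which all eigenvalues of $G$ are at least $\sigma^2-1$.

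Suppose that $\sigma>R$, so these eigenvalues exceed $\beta^2M$. For $y\in\{\pm1\}^M$, the vector $w=\beta\sum_i(G^{-1}y)_i\,v(x_i)$ satisfies
\[
\inner{w,v(x_i)}=\beta y_i\quad\text{for all }i,\qquad\|w\|^2=\beta^2\,y^{\top}G^{-1}y\le1 .
\]
Thus some member of $\F$ has loss $l(\beta)$ on the uniform distribution $\D_y$ over the pairs $(x_i,y_i)$. By \eqref{eq:guarantee} and \eqref{eq:theta}, for every $y$, the output $g$ of $A$ on $\D_y$ satisfies
\begin{equation}\label{eq:toogood}
\Err_{\D_y,l}(g)\le l(\beta)+\theta<(1-\theta)\,l(0)
\end{equation}
with probability greater than $\frac12$.

Now let $y$ be uniformly random. Condition on the sampled indices, their labels and the coins of $A$, which together determine $g$. At least $M-m\ge(1-\theta)M$ labels are unseen. Let $y'$ be $y$ with all these labels reversed; it has the same conditional distribution as $y$. By \eqref{eq:loss},
\[
\Err_{\D_y,l}(g)+\Err_{\D_{y'},l}(g)\ge2(1-\theta)\,l(0).
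\]
So \eqref{eq:toogood} holds for at most one of $y,y'$, and has probability at most $\frac12$. This is a contradiction.
\end{proof}

\subsection{A direction in which averages change slowly}

For $z\in Q_n$ and $t\in[-1,1]$, a sample from $\mu_{z,t}$ is obtained by flipping each coordinate of $z$ independently with probability $(1-t)/2$.

\begin{lemma}\label{lem:direction}
There is $z\in Q_n$ such that, for every $g\in\F$, the function $p(t)=\E_{\mu_{z,t}}g$ is a polynomial whose non-constant coefficients are at most $\sigma$ in absolute value.
\end{lemma}

\begin{proof}
Expand $v=\sum_{\emptyset\ne S\subseteq[n]}\hat v_S\chi_S$, where $\chi_S(x)=\prod_{i\in S}\sign(x_i)$ and $\hat v_S\in H_1$. Let $v_j=\sum_{|S|=j}\hat v_S\chi_S$. By Parseval's identity, for uniform $z\in Q_n$,
\[
\E_z\sum_j\|v_j(z)\|^2=\sum_S\|\hat v_S\|^2=\sigma^2 .
\]
So some $z$ has $\|v_j(z)\|\le\sigma$ for all $j$. By independence, $\E_{\mu_{z,t}}\chi_S=t^{|S|}\chi_S(z)$. For $g=\inner{w,v(\cdot)}+b$ with $\|w\|\le1$, this gives $p(t)=b+\sum_{j\ge1}\inner{w,v_j(z)}\,t^j$.
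\end{proof}

\begin{lemma}\label{lem:poly}
Let $K\ge1$ be an integer and let $0<s\le\frac1{3K}$. There is a probability measure $\nu$ on $I$ such that every polynomial $p$ whose non-constant coefficients are at most $R$ in absolute value satisfies
\[
|p(s)-p(0)|\le3sK\int|p|\,d\nu+2R\,2^{-K}.
\]
\end{lemma}

\begin{proof}
Consider the functional $q\mapsto q(s)-q(0)$ on the polynomials of degree at most $K$, viewed as a subspace of $C(I)$. It is nonzero. By Bernstein's inequality and $s\le\frac13$, its norm is at most $3sK$. Represent it by a signed measure $\rho$ of total variation at most $3sK$, and let $\nu$ be $|\rho|$ normalized to have mass $1$. Then
\begin{equation}\label{eq:lowdeg}
|q(s)-q(0)|\le3sK\int|q|\,d\nu\qquad\text{whenever }\deg q\le K.
\end{equation}
Apply this to the sum $q$ of the terms of $p$ of degree at most $K$. We have $q(0)=p(0)$ and $|p-q|\le R\,2^{-K}$ on $I$. So replacing $q$ by $p$ in \eqref{eq:lowdeg} costs at most $(1+3sK)R\,2^{-K}\le2R\,2^{-K}$.
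\end{proof}

\begin{remark}
Bernstein's inequality and duality serve only to get the best power of the logarithm. One can instead let $\nu$ be the law of $\frac12\sin\tau$ for a uniform angle $\tau$, a rescaling of the measure used by \citet{DLS}. The trigonometric polynomial $q(\frac12\sin\tau)$ has degree at most $K$ and Fourier coefficients bounded by $\int|q|\,d\nu$, so its derivative is bounded by $K(K+1)\int|q|\,d\nu$. This gives \eqref{eq:lowdeg} with $O(sK^2)$ in place of $3sK$, and the theorem with $\log^2m$.
\end{remark}

\subsection{Proof of the main theorem}\label{sec:mainproof}

We prove \eqref{eq:gap}. Set
\[
s=4\gamma,\qquad K=\left\lceil\log_2\frac{2R}\theta\right\rceil=O(\log m),\qquad\lambda=\frac{6sK\,l(0)}{a\theta}=O(\gamma\log m).
\]
We may assume that $\sqrt\gamma\le\theta$, $3sK\le1$ and $\lambda\le\theta$. Otherwise $\gamma\log m=\Omega(1)$, and a single point with a uniformly random label satisfies \eqref{eq:gap}.

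By Lemmas~\ref{lem:conc} and~\ref{lem:radius}, we can choose $n\ge\gamma^{-3}$ with $\eta_n\le\theta^2/2$ and $\sigma\le R$. Take $z$ from Lemma~\ref{lem:direction} and $\nu$ from Lemma~\ref{lem:poly}. The distribution $\D$ is a mixture of three parts:
\begin{itemize}
\item with probability $1-\theta-\lambda$, draw $x\sim\mu_{z,s}$ and set $y=1$;
\item with probability $\theta$, draw $x\sim\mu_{z,0}$ and set $y=-1$;
\item with probability $\lambda$, draw $t\sim\nu$, then $x\sim\mu_{z,t}$, and an independent uniform label $y$.
\end{itemize}

\paragraph{The margin error is small.} Under $\mu_{z,t}$, the variable $\inner{z,x}$ has mean $t$ and variance at most $1/n$. In the first two parts, $y(\inner{z,x}-2\gamma)>\gamma$ unless $\inner{z,x}$ deviates from its mean by at least $\gamma$. By Chebyshev's inequality,
\[
\Err_\gamma(\D)\le\lambda+\frac1{n\gamma^2}\le\lambda+\gamma=O(\gamma\log m).
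\]

\paragraph{The learner's error is large.} The constant function $\beta$ belongs to $\F$ and has loss at most $l(\beta)+2\theta\,l(-\beta)$. By \eqref{eq:guarantee} and \eqref{eq:theta}, with probability at least $1-e^{-1/\gamma}$ the output $g$ satisfies
\begin{equation}\label{eq:output}
\Err_{\D,l}(g)<(1-2\theta)\big(l(0)-3a\theta\big)<l(0).
\end{equation}
Fix such a $g$ and let $p(t)=\E_{\mu_{z,t}}g$. Applying \eqref{eq:loss} to the first and to the third part of $\D$ gives, respectively,
\[
\Err_{\D,l}(g)\ge(1-2\theta)\big(l(0)-a\,p(s)\big),\qquad
\Err_{\D,l}(g)\ge\frac{\lambda a}2\int|p|\,d\nu .
\]
Comparing with \eqref{eq:output}, we get $p(s)>3\theta$ and $3sK\int|p|\,d\nu\le\theta$. Also $2R\,2^{-K}\le\theta$. Lemmas~\ref{lem:direction} and~\ref{lem:poly} now yield
\[
p(0)>3\theta-\theta-\theta=\theta .
\]
Thus, under $\mu_{z,0}$, the function $g$ has mean greater than $\theta$ and variance at most $\eta_n\le\theta^2/2$. By Chebyshev's inequality it is positive with probability at least $\frac12$. The second part of $\D$ has label $-1$ and weight $\theta$, so $\Err_{\D,0-1}(g)\ge\theta/2$. \qed

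\subsection{Tightness -- Proposition \ref{prop:upper}}

Let $T_K$ be the Chebyshev polynomial of degree $K$. Since $K$ is odd, $F(t)=\big(T_K(t)/(Kt)\big)^2$ is an even polynomial, and $|T_K(t)|=|\sin(K\arcsin t)|$ on $[-1,1]$. Hence $0\le F(t)\le\min\{1,(Kt)^{-2}\}$ on $[-1,1]$, and $F(t)\ge4/\pi^2>\frac13$ for $|t|\le1/K$. The polynomial
\[
q(t)=\frac9\gamma\int_0^{t/3}F(u)\,du
\]
is therefore odd and nondecreasing, with $q(\gamma)\ge1$ and $|q|\le\frac{18}{\gamma K}$ on $[-3,3]$.

In the definition of $\Err_\gamma(\D)$ we may restrict to $|b|\le2$. For such $b$ and for $w\in B$, let $g(x)=q(\inner{w,x}+b)$. Its hinge loss $(1-yg(x))_+$ vanishes when $y(\inner{w,x}+b)>\gamma$, and is always at most $\frac{19}{\gamma K}$.

The absolute values of the coefficients of $T_K$ sum to at most $3^K$. So $g(x)=\sum_{j<2K}c_j\inner{w,x}^j$ with $\sum_j|c_j|\le9^{K+1}/\gamma$. It follows that $g\in\F$ for $C=2^K9^{K+1}/\gamma$ and the Lipschitz map $\psi(x)=\big(2^{-(j+1)/2}x^{\otimes j}\big)_{j\ge0}$, whose kernel is $1/(2-\inner{x,x'})$. The least hinge loss in $\F$ is thus at most $\frac{19}{\gamma K}\Err_\gamma(\D)$.

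This infimum is unchanged if the bias term in $\F$ is confined to $[-C-1,C+1]$. Over that class, the empirical minimizer has excess hinge loss $O\big(C\sqrt{\log(2/\delta)/m}\big)$ with probability $1-\delta$ \citep{BM}. So it satisfies \eqref{eq:guarantee} with $m=O(C^2/\gamma^2)$. The hinge loss dominates the $0-1$ loss, and the proposition follows. \qed

\section{Surrogates that do not decrease at zero}\label{sec:degenerate}

It remains to prove \eqref{eq:ratio} when $\partial_+l(0)\ge0$. In this case $l(u)\ge l(0)$ for all $u\ge0$. \citet{DLS} observe that exact minimizers then have infinite ratio. Definition~\ref{def:learner} also admits approximate minimizers, which need a little more care.

If $l(u)<l(0)-\sqrt\gamma$ for some $u$, their example still works. Let $\D$ be a single point $x$ with label $1$. Then \eqref{eq:guarantee} forces $l(g(x))<l(0)$, hence $g(x)<0$. The error is $1$, while $\Err_\gamma(\D)=0$. So \eqref{eq:gap} extends to every loss that is not minimized at $0$.

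If $0$ minimizes $l$, then \eqref{eq:gap} is false. Indeed, take the halfspace of least empirical margin error and multiply it by a tiny positive number. The result satisfies \eqref{eq:guarantee}, and with $\poly(1/\gamma)$ examples its error is with high probability at most $\Err_\gamma(\D)+\gamma$ \citep{BM}. The bound \eqref{eq:ratio} survives, but only because it allows no additive term. The following argument applies to any learner and covers all remaining cases.

We may assume $\gamma\le\frac12$, since otherwise $1-10e^{-1/\gamma}<0$. Let $k=\lceil\gamma^{-2}\rceil-2$ and let $e_0,\dots,e_k$ be standard basis vectors. For $y\in\{\pm1\}^k$, let $\D_y$ give mass $e^{-1/\gamma}/(km)$ to each $(e_i,y_i)$ with $1\le i\le k$, and the rest to $(e_0,1)$. The unit vector $(e_0+\sum_iy_ie_i)/\sqrt{k+1}$ shows that $\Err_\gamma(\D_y)=0$.

With probability at least $1-e^{-1/\gamma}$ the sample consists only of copies of $(e_0,1)$. On that sample, the law of the output does not depend on $y$, and each output is errorless for at most one $y$. So for some $y$ it is errorless with probability at most $2^{-k}\le4e^{-1/\gamma}$. On this $\D_y$ the ratio in \eqref{eq:ratio} is infinite with probability at least $1-5e^{-1/\gamma}$. \qed

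\end{document}
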